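# SOLVING MONOTONE POLYNOMIAL EQUATIONS OF FIXED DEGREE IN $\tilde O(n^{1/3})$ VARIABLE METRIC PROXIMAL NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $F(z)=0$, where $F$ is a polynomial map of fixed degree that is monotone on all of $\mathbb R^n$. Solutions may be singular and nonisolated. Suppose that a solution lies within a known distance $R$ of the starting point, and that $L$ is a known Lipschitz modulus of $F$ within distance $2R$ of that point. We give a deterministic inexact variable metric proximal point method that, in exact arithmetic, reaches $\|F(z)\|\le\tau$ after $O(n^{1/3}\log^2(2n)\log(2nLR/\tau))$ Newton steps. Each step factors one $n\times n$ matrix. For cubic maps the exponent is $1/4$. The result covers unconstrained minimization of any convex polynomial of fixed degree that has a minimizer. We also reduce solvability of the equation to that of a linear system, prove a Hölder error bound whose exponent depends only on the degree, and show that the iterates converge linearly to the solution nearest the starting point.

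**Key words.** proximal point methods, variable metric, monotone equations, convex polynomials, Newton method, complexity

**AMS subject classifications.** 90C25, 90C33, 90C60, 65H10

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d$, where $d\ge3$ is fixed, and assume that $F$ is monotone on $\mathbb R^n$. Our problem is to solve

$$F(z)=0. \tag{1.1}$$

This includes minimizing a convex polynomial and finding a saddle point of a convex-concave polynomial, in both cases possibly under linear equality constraints. The subproblems of tensor methods of odd order [14] are of this type. In sections 3 and 4 we are given $z^0\in\mathbb R^n$ and $R,L>0$ such that

$$F(z^*)=0\ \text{ for some } z^* \text{ with } \|z^*-z^0\|\le R,\qquad \|\nabla F(z)\|\le L\ \text{ whenever }\ \|z-z^0\|\le 2R. \tag{1.2}$$

Solodov and Svaiter [19] applied Newton steps to the subproblems of the proximal point method [17], and obtained global convergence for monotone equations without regularity assumptions. Parente, Lotito, and Solodov [16] studied subproblems of the form

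$$c_kM_kF(z)+z-z^k=0, \tag{1.3}$$

with a variable positive definite matrix $M_k$. They chose $M_k$ to make each Newton step cheaper, and examined the resulting number of steps experimentally. Their linear rate theorem requires a Lipschitzian error bound, which fails already for $F(z)=z^3$.

We ask whether the metric can be chosen so that the *number* of Newton steps is provably small, however degenerate the equation is. For polynomial maps it can. Theorem 4.4 shows that, under (1.2), a point with $\|F(z)\|\le\tau$ is found after

$$O\big(n^{1/3}\log^2(2n)\,\log(2nLR/\tau)\big) \tag{1.4}$$

Newton steps, with $n^{1/4}$ in place of $n^{1/3}$ when $d=3$. The implied constant depends only on $d$. In section 5 we give a cubic system on which our method needs $O(n^{1/4}\log^3n)$ steps to reach an accuracy for which both Newton methods considered in [16] need at least $n/2$.

The matrix $M_k$ has two roles in our method. It is the metric in (1.3), and it is the covariance of a Gaussian average that replaces $F$ there:

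$$F_M(z)=\mathbb E\,F(z+h),\qquad h\sim N(0,M).$$

The averaged map is again a monotone polynomial, and its coefficients can be computed exactly. The symmetric part of its Jacobian changes by a bounded factor on unit balls of the metric. We show that a simple update of $M_k$ allows $c_k$ to be doubled at every iteration, while the solution of each subproblem stays within distance $O(\sqrt n)$ of $z^k$ in that metric. We then cover this distance in about $(\sqrt n)^{2/3}$ Newton steps.

Let us compare (1.4) with earlier work. Cutting plane methods (see [13]) apply to (1.1) with logarithmic dependence on $\tau$, but their bounds involve at least $n$ successive evaluations of $F$. Newton and higher-order methods for general smooth monotone problems [12, 20] have bounds that are powers of $1/\tau$. Slot, Steurer, and Wiedmer [18] proved that convex polynomials of any degree can be minimized over polyhedra in polynomial time, by bounding the size of a minimizer and applying the ellipsoid method. Section 5 gives a counterpart of their structure theorem and solution bound for equations of fixed degree that need not come from a potential.

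Bounds sublinear in $n$ are known for convex problems with special structure. For $\ell_p$ regression with $p\ge2$, about $n^{(p-2)/(3p-2)}$ linear systems suffice [9], improving on [1]. Structured quartics are treated in [5, 8]. The exponent in [9] is somewhat smaller than ours and tends to $1/3$ as $p$ grows, but that method relies on a representation of the objective as a sum of powers of affine functions. We know of no published bound that is sublinear in $n$ and logarithmic in $1/\tau$ for general convex polynomials, or for monotone polynomial maps.

Several ingredients have precedents. Gaussian smoothing is used in [4, 10], and [10] proves a stability property of smoothed Hessians. The power $2/3$ of the distance is the one obtained for convex functions by ball acceleration [7]. Our metric update resembles the covariance update of Gaussian variational inference [11]. Procedure 3.3 follows the path-following theory of self-concordant monotone operators [15]. The inequalities in Lemma 2.2 are analogous to those for convex functions of finite type [3].

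The results have three limitations. Inequality constraints are not treated. The constants in the estimates come from a compactness argument, so their dependence on $d$ is not explicit; the algorithm does not use them. Rounding errors are not analyzed.

Our notation is as follows. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$. For a symmetric matrix $A\succeq0$ we put $\|u\|_A^2=\langle Au,u\rangle$. We define

$$S(x)=\tfrac12\big(\nabla F(x)+\nabla F(x)^\top\big)\succeq0,\qquad D(x,y)=\langle F(x)-F(y),x-y\rangle\ge0,$$

and write $S_G$ and $D_G$ for the same objects formed from another map $G$. For a positive definite matrix $M$ and $h\sim N(0,M)$, we put

$$S_M(z)=\mathbb E\,S(z+h),\qquad \varepsilon_M(z)=\operatorname{tr}(MS_M(z)).$$

## 2. Averaged values of monotone polynomial maps.

In this section $F$ is any monotone polynomial map of degree at most $d$. Fix $x,h$ and let $q(s)=\|h\|^2_{S(x+sh)}$. This is a nonnegative polynomial of degree at most $d-1$, and

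$$D(x+th,x)=t^2\int_0^1q(ts)\,ds. \tag{2.1}$$

On polynomials of that degree, the $L^1[0,1]$ norm, the maximum norm on $[-1,1]$, and the coefficient norm are equivalent. Hence

$$t^2D(x+h,x)\lesssim D(x+th,x)\lesssim|t|^{d+1}D(x+h,x)\qquad\text{for }|t|\ge1. \tag{2.2}$$

Also, $q$ is a sum of two squares of polynomials $r$ of degree at most $(d-1)/2$. Expansion in Legendre polynomials gives $r(0)^2\le(1+\deg r)^2\int_0^1r^2$. Therefore (compare [2, Lemma 5])

$$\|h\|_{S(x)}^2\le d^2D(x+h,x). \tag{2.3}$$

The next two lemmas compare the behavior of $F$ on different lines.

LEMMA 2.1. *If $D(x+h,x)=0$ for some $x$, then $\langle F(\cdot),h\rangle$ is affine, $S(y)h=0$ for all $y$, and $\nabla F(y)h$ does not depend on $y$.*

*Proof.* We may assume that $x=0$ and $F(0)=0$. The nondecreasing polynomial $t\mapsto\langle F(th),h\rangle$ vanishes at $0$ and $1$, so it is zero. Monotonicity between $y$ and $th$ then reads

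$$t\langle F(y),h\rangle+\langle F(th),y\rangle\le\langle F(y),y\rangle .$$

Using this for $y$ and $-y$, we see that $F(th)$ grows at most linearly in $t$. Thus $F(th)=tw$ for some $w$ with $\langle w,h\rangle=0$. Letting $t\to\pm\infty$ gives $\langle F(y),h\rangle=-\langle w,y\rangle$. Hence $\nabla F(y)^\top h=-w$ and $\|h\|_{S(y)}=0$. Since $S(y)\succeq0$, we get $S(y)h=0$, and so $\nabla F(y)h=w$. ∎

LEMMA 2.2. *For all $x,y,u,h\in\mathbb R^n$ and $t\ge1$,*

$$D(x+u,x+h)\lesssim D(x+u,x)+D(x+h,x), \tag{2.4}$$

$$|\langle F(x+h)+F(x-h)-2F(x),u\rangle|\lesssim D(x+u,x)+D(x+h,x), \tag{2.5}$$

$$D(x,y)\lesssim D(x+h,y)+D(x-h,y), \tag{2.6}$$

$$D(y+h,y)+\|h\|^2_{S(y)}\lesssim t^{-2}D(x,y)+t^{d-1}D(x+h,x). \tag{2.7}$$

*Proof.* It suffices to prove (2.7) for $t=1$, since the general case follows by replacing $h$ with $th$ and using (2.2). In (2.6) and (2.7) put $u=y-x$. Let $U$ be the $n\times2$ matrix with columns $u,h$. The map $G(\zeta)=U^\top F(x+U\zeta)$ is a monotone polynomial map of $\mathbb R^2$, and $D_G(\zeta,\zeta')=D(x+U\zeta,x+U\zeta')$. We may therefore assume that $n=2$, $x=0$, and $u,h$ are the coordinate vectors.

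In each inequality, both sides (without the absolute value) are now fixed linear functionals on the finite-dimensional space of planar polynomial maps of degree at most $d$. They vanish on the subspace $\mathcal N$ of maps with $S\equiv0$; for (2.5), note that such maps are affine by Lemma 2.1. Adding an element of $\mathcal N$ preserves monotonicity. It is thus enough to consider monotone maps of unit norm in a fixed complement of $\mathcal N$, and these form a compact set.

Each right-hand side is the sum of the values of $D$ on two nonparallel segments. If it were zero, Lemma 2.1 would give $S\equiv0$. So it has a positive minimum on the compact set, on which the left-hand side is bounded. ∎

We turn to the averages. The map $F_M$ is a monotone polynomial of degree at most $d$, and $S_M$ is the symmetric part of its Jacobian. Gaussian integration by parts gives $\mathbb E\langle F(z+h),h\rangle=\varepsilon_M(z)$. Therefore

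$$\mathbb E\,D(z+h,y)=\langle F_M(z)-F(y),z-y\rangle+\varepsilon_M(z)\qquad\text{for all }y. \tag{2.8}$$

In particular $\varepsilon_M(z)=\mathbb E\,D(z+h,z)$, and $F_M(z)$ belongs to the $\varepsilon_M(z)$-enlargement of $F$ at $z$. This is a case of the transportation formula of [6]. Thus $F_M$ supplies inexact operator values of the kind admitted in [16].

We shall use the following decomposition several times. If $\|w\|_{M^{-1}}=1$, then $h=\xi w+h^\perp$, where $\xi$ is a standard normal variable and $h^\perp$ is an independent centered Gaussian vector.

LEMMA 2.3. *For all $z,u,w$,*

$$\Big|\frac{d}{ds}\|u\|^2_{S_M(z+sw)}\Big|_{s=0}\Big|\le\sqrt{2d}\,\|w\|_{M^{-1}}\|u\|^2_{S_M(z)}. \tag{2.9}$$

*Proof.* Let $\|w\|_{M^{-1}}=1$ and $q(t)=\mathbb E\|u\|^2_{S(z+tw+h^\perp)}$. The claim is that $|\mathbb Eq'(\xi)|\le\sqrt{2d}\,\mathbb Eq(\xi)$. The polynomial $q$ is a sum of two squares $r^2$ with $\deg r\le d/2$. Expansion in Hermite polynomials gives $\mathbb E\,r'(\xi)^2\le(\deg r)\,\mathbb E\,r(\xi)^2$. By the Cauchy–Schwarz inequality, $|\mathbb E\,2rr'|\le\sqrt{2d}\,\mathbb E\,r^2$. ∎

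For a fixed point $z^*$, put $\Phi_M(z)=\mathbb E\,D(z+h,z^*)$.

LEMMA 2.4. *There is $K\ge1$, depending only on $d$, such that for all $z$ and all positive definite $M$,*

$$D(z,z^*)\lesssim\Phi_M(z), \tag{2.10}$$

$$3\varepsilon_M(z)\le\Phi_M(z)+K\varepsilon_M(z^*), \tag{2.11}$$

$$\|z-z^*\|^2_{S_M(z)}\le2d^2\big(\Phi_M(z)+\varepsilon_M(z)\big), \tag{2.12}$$

$$\|F_M(z)-F(z)\|_M\lesssim\varepsilon_M(z). \tag{2.13}$$

*In addition, if $0\prec M'\preceq4M$ and $t\ge1$, then*

$$\varepsilon_{M'}(z^*)\lesssim t^{-2}\Phi_M(z)+t^{d-1}\operatorname{tr}(M'S_M(z)). \tag{2.14}$$

*Proof.* Averaging (2.6) gives (2.10). Averaging (2.7) with $y=z$ and $x=z^*$, and using (2.10), gives

$$\varepsilon_M(z)\lesssim t^{-2}\Phi_M(z)+t^{d-1}\varepsilon_M(z^*).$$

A sufficiently large $t$ yields (2.11).

For $x=z+h$, inequality (2.3) shows that

$$\|z-z^*\|^2_{S(x)}\le2\|x-z^*\|^2_{S(x)}+2\|x-z\|^2_{S(x)}\le2d^2\big(D(x,z^*)+D(x,z)\big).$$

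Its expectation is (2.12).

Let $\|w\|_{M^{-1}}=1$. Apply (2.2) on the event $|\xi|\ge1$, and then (2.6) with increment $h^\perp$. This gives

$$D(z+w,z)\lesssim\mathbb E\,D(z+\xi w,z)\lesssim\varepsilon_M(z).$$

Averaging (2.5) now gives $|\langle F_M(z)-F(z),w\rangle|\lesssim\varepsilon_M(z)$, which proves (2.13).

Finally, take independent vectors $h'\sim N(0,M'/4)$ and $x\sim N(z,M-M'/4)$. By (2.2) and (2.7),

$$\varepsilon_{M'}(z^*)=\mathbb E\,D(z^*+2h',z^*)\lesssim t^{-2}\,\mathbb E\,D(x,z^*)+t^{d-1}\,\mathbb E\,D(x+h',x).$$

Both $x+h'$ and $x-h'$ have law $N(z,M)$. Hence (2.6) gives $\mathbb E\,D(x,z^*)\lesssim\Phi_M(z)$, and integration by parts in $h'$ gives $\mathbb E\,D(x+h',x)=\frac14\operatorname{tr}(M'S_M(z))$. This proves (2.14). ∎

## 3. The algorithm.

Inequality (2.14) bounds the averaging error of a new metric at the unknown solution in terms of a Jacobian at the current point. It suggests choosing the new metric so that the trace in (2.14) is small.

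ALGORITHM 3.1. **Initialization:** *Given $z^0,R,L$, set $A_0=nR^{-2}I$, $c_0=n/(LR^2)$, and $k=0$.*

**Inexact proximal step:** *With $M_k=A_k^{-1}$, find $z^{k+1}$ such that*

$$\|c_kM_kF_{M_k}(z^{k+1})+z^{k+1}-z^k\|^2_{A_k}\le n. \tag{3.1}$$

**Metric update:** *Set*

$$A_{k+1}=\frac14\Big(A_k+\frac{c_k}{2d^2}S_{M_k}(z^{k+1})\Big),\qquad c_{k+1}=2c_k. \tag{3.2}$$

*Increase $k$ by one and repeat.*

Unlike the method of [16], this one has no correction step. Its metrics need not be bounded or have summable variation, so the convergence theory of [16] does not apply.

To implement (3.1), we use the parameters

$$(\beta,\mu)=\begin{cases}(n^{-1/3},\ \sqrt{2d}),&d>3,\\ (n^{-1/4},\ 24n^{-1/8}),&d=3,\end{cases}\qquad \eta=\frac{\beta^2\sqrt n}{8},\qquad\rho=\frac1{8\mu}. \tag{3.3}$$

Factor $M_k=BB^\top$, and define

$$\hat F(x)=B^\top F_{M_k}(z^k+Bx),\qquad G_\lambda(x)=\lambda\hat F(x)+x.$$

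For $y=z^k+Bx$ we have $\|x\|=\|y-z^k\|_{A_k}$ and $\|G_\lambda(x)\|=\|\lambda M_kF_{M_k}(y)+y-z^k\|_{A_k}$. So the task is to make $\|G_{c_k}(x)\|\le\sqrt n$. We do this by an inner proximal point iteration whose subproblems are started from extrapolated points.

PROCEDURE 3.2. *Let $m\ge0$ be the least integer with $2^{-m}c_k\|\hat F(0)\|\le\sqrt n$, and set $x=0$. For $i=1,\dots,m$, perform the following **pass** with $\lambda=2^{i-m}c_k$.*

1. *Set $x^{-1}=x^0=x$ and $j=0$.*
2. *While $\|G_\lambda(x^j)\|>\sqrt n$, obtain $x^{j+1}$ by applying Procedure 3.3, with starting point $2x^j-x^{j-1}$, to*
$$H_j(x)=\beta G_\lambda(x)+x-x^j,$$
*and increase $j$ by one.*
3. *Set $x=x^j$.*

*After the last pass, return $z^{k+1}=z^k+Bx$.*

PROCEDURE 3.3. *Given a map $H$ and a starting point $\tilde x$, set $x=\tilde x$, $g=H(\tilde x)$, and $s=1$. While $\|H(x)\|>\eta$, perform the following **Newton step**.*

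1. *Compute the affine function $h(t)=-\nabla H(x)^{-1}(H(x)-tg)$.*
2. *Replace $s$ by the smallest $t\in[0,s]$ with $\|h(t)\|_{S_H(x)}\le\rho$.*
3. *Replace $x$ by $x+h(s)$.*

*Return $x$.*

Call a polynomial map $H$ *$\mu$-stable* if, for all $x$ and $w$,

$$S_H(x)\succeq I,\qquad-\mu\|w\|S_H(x)\preceq S_H'(x)[w]\preceq\mu\|w\|S_H(x), \tag{3.4}$$

where $S_H'(x)[w]$ is the derivative in the direction $w$.

PROPOSITION 3.4. *Under (1.2), every map $H_j$ in Procedure 3.2 is $\mu$-stable.*

*Proof.* We have $S_{H_j}=\beta\lambda S_{\hat F}+(1+\beta)I$. For $d>3$ the claim follows from Lemma 2.3.

Let $d=3$, and let $S_2$ be the homogeneous quadratic part of $S$. It is positive semidefinite, and it is also the quadratic part of every $S_M$. If $\|w\|_{M^{-1}}=1$, then

$$S_M(z)=S(z)+S_2(w)+\mathbb E\,S_2(h^\perp)\succeq S_2(w).$$

For $k\ge1$, (3.2) gives $c_kS_{M_{k-1}}(z^k)\preceq144A_k$ and $A_{k-1}\preceq4A_k$. Hence

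$$c_kS_2(w)\preceq576\,\|w\|^2_{A_k}A_k\qquad\text{for all }w.$$

This holds for $k=0$ too, because $2S_2(w)\preceq S(z^0+w)+S(z^0-w)\preceq2LI$ when $\|w\|=R$.

It follows that the nonnegative quadratic $t\mapsto\beta\lambda\|u\|^2_{S_{\hat F}(x+tw)}=a+bt+a't^2$ has $a'\le576\beta\|w\|^2\|u\|^2$. Therefore

$$|b|\le2\sqrt{aa'}\le24\sqrt\beta\,\|w\|\,(a+\|u\|^2)\le\mu\|w\|\,\|u\|^2_{S_{H_j}(x)}. \qquad ∎$$

Condition (3.4) concerns only the symmetric part of the Jacobian. The next result shows that this is enough to control Newton steps.

PROPOSITION 3.5. *Let $H$ be $\mu$-stable, and let $\bar x$ be its unique zero. Then Procedure 3.3 is well defined. Its number of Newton steps is at most an absolute constant times*

$$\mu^2D_H(\tilde x,\bar x)+\log\log\Big(16+\frac{\|S_H(\bar x)\|}{\mu^2\eta^2}\Big).$$

*Proof.* Write $\|\cdot\|_x$ for $\|\cdot\|_{S_H(x)}$, and $\|\cdot\|_x^*$ for its dual norm. By (3.4), and since $\|h\|_x^2=\langle\nabla H(x)h,h\rangle$,

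$$\|h\|\le\|h\|_x,\qquad S_H(x')\preceq e^{\mu\|x'-x\|}S_H(x),\qquad\|\nabla H(x)^{-1}v\|_x\le\|v\|^*_x. \tag{3.5}$$

Symmetry of second derivatives gives the following identity, familiar from linear elasticity:

$$\langle H''(x)[h,h],w\rangle=2\langle S_H'(x)[h]h,w\rangle-\langle S_H'(x)[w]h,h\rangle .$$

Its right-hand side is at most $3\mu\|h\|_x^2\|w\|_x$ in absolute value. Let $\|h\|_x\le\rho$. Taylor's formula, (3.5), and $\frac32e^{3/16}<2$ give

$$\|H(x+h)-H(x)-\nabla H(x)h\|^*_{x'}\le2\mu\|h\|_x^2\le\rho/4\qquad\text{for }x'\in\{x,x+h\}. \tag{3.6}$$

The residual $r=H(x)-sg$ is initially zero, and after each step it equals the remainder in (3.6). By induction, $\|r\|_x^*\le\rho/4$ at the start of every step. By (3.5), the value $t=s$ is then admissible, so the step is well defined.

Suppose that $s\langle g,x-\bar x\rangle\le0$, and put $\vartheta=\|x-\bar x\|_x$. Then

$$\frac{\vartheta^2}{1+\mu\vartheta}\le\vartheta^2\int_0^1e^{-\mu t\vartheta}dt\le D_H(x,\bar x)=\langle r+sg,x-\bar x\rangle\le\frac{\rho\vartheta}4,$$

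and so

$$\|x-\bar x\|_x\le\rho/3. \tag{3.7}$$

Applying (3.6) to $\bar x-x$ gives $\|h(0)\|_x\le\vartheta+2\mu\vartheta^2<\rho$. The step from $x$ therefore sets $s$ to zero.

Call a step *damped* if the new value $s^+$ is positive. Damped steps precede all others, and we have just shown that $\langle g,x-\bar x\rangle>0$ at the start of each of them. In a damped step $\|h\|_x=\rho$ and $\nabla H(x)h=-r-(s-s^+)g$. Hence

$$(s-s^+)\langle g,-h\rangle=\rho^2+\langle r,h\rangle\ge\tfrac34\rho^2 .$$

Since $0\le s-s^+\le1$, the step lowers $\langle g,x-\bar x\rangle$ by at least $\frac34\rho^2$. This quantity starts at $D_H(\tilde x,\bar x)$. There are therefore at most $1+86\mu^2D_H(\tilde x,\bar x)$ damped steps.

Once $s=0$, the number $\chi=2\mu\|H(x)\|_x^*$ is at most $1/16$. By (3.5) and (3.6), each further step replaces it by at most $\chi^2$. Also (3.7) holds, so that

$$\|H(x)\|^2\le2\|S_H(\bar x)\|\,\frac{\chi^2}{4\mu^2}.$$

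This gives the second term of the bound. ∎

## 4. Convergence analysis.

We assume (1.2) throughout this section. The first two results hold for any way of satisfying (3.1).

PROPOSITION 4.1. *Suppose that Algorithm 3.1 has generated $z^0,\dots,z^k$. Then*

$$\|z^k-z^*\|^2_{A_k}+c_k\varepsilon_{M_k}(z^*)\lesssim n. \tag{4.1}$$

*If $0<\lambda\le c_k$ and $\|\lambda M_kF_{M_k}(y)+y-z^k\|_{A_k}^2\le n$, then*

$$\|y-z^k\|^2_{A_k}+\lambda\Phi_{M_k}(y)+\lambda\varepsilon_{M_k}(y)\lesssim n. \tag{4.2}$$

*Moreover,*

$$D(z^k,z^*)+\varepsilon_{M_k}(z^k)+\|F(z^k)\|_{M_k}+\|F_{M_k}(z^k)\|_{M_k}\lesssim n/c_k. \tag{4.3}$$

*Proof.* With $K$ from Lemma 2.4, define

$$V_k=\|z^k-z^*\|^2_{A_k}+\tfrac12Kc_k\varepsilon_{M_k}(z^*).$$

By (1.2) and (2.2), we have $D(z^*+h,z^*)\lesssim LR^2(1+\|h\|/R)^{d+1}$. For $h\sim N(0,R^2I/n)$, the moments of $\|h\|/R$ are bounded independently of $n$. Thus $\varepsilon_{M_0}(z^*)\lesssim LR^2$ and $V_0\lesssim n$.

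Let $y$ and $\lambda$ be as in the statement. Put $\delta=\lambda M_kF_{M_k}(y)+y-z^k$, $\Phi=\Phi_{M_k}(y)$, and $\varepsilon=\varepsilon_{M_k}(y)$. By (2.8) and $F(z^*)=0$,

$$\|y-z^*\|^2_{A_k}+\lambda(\Phi-\varepsilon)=\langle A_k(z^k-z^*+\delta),y-z^*\rangle\le\|z^k-z^*\|^2_{A_k}+n+\tfrac12\|y-z^*\|^2_{A_k}.$$

Inequality (2.11) says that $2(\Phi-\varepsilon)\ge\Phi+\varepsilon-K\varepsilon_{M_k}(z^*)$. Hence

$$\|y-z^*\|^2_{A_k}+\lambda(\Phi+\varepsilon)\le2(V_k+n). \tag{4.4}$$

Now take $y=z^{k+1}$ and $\lambda=c_k$. From (3.2), (2.12), and (4.4),

$$\|z^{k+1}-z^*\|^2_{A_{k+1}}\le\tfrac12(V_k+n).$$

The update (3.2) also gives $M_{k+1}\preceq4M_k$ and $c_k\operatorname{tr}(M_{k+1}S_{M_k}(z^{k+1}))\le8d^2n$. So (2.14) and (4.4) yield

$$\tfrac12Kc_{k+1}\varepsilon_{M_{k+1}}(z^*)\lesssim t^{-2}(V_k+n)+t^{d-1}n .$$

Fixing a sufficiently large $t$, we obtain $V_{k+1}\le\frac34V_k+Cn$ with $C$ depending only on $d$. This proves (4.1) by induction. Then (4.2) follows from (4.4).

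For $k=0$, the first and third terms in (4.3) are at most $LR^2=n/c_0$. Let $k\ge1$, and apply (4.2) at index $k-1$ with $y=z^k$. The first term is then bounded by means of (2.10). Also, (3.1) and (4.2) give $c_{k-1}\|F_{M_{k-1}}(z^k)\|_{M_{k-1}}\lesssim\sqrt n$. Together with (2.13) and $M_k\preceq4M_{k-1}$, this bounds the third term.

For every $k$, averaging (2.7) gives $\varepsilon_{M_k}(z^k)\lesssim D(z^k,z^*)+\varepsilon_{M_k}(z^*)$, which bounds the second term. The bound on the fourth follows from (2.13). ∎

THEOREM 4.2. *The iterates of Algorithm 3.1 satisfy*

$$D(z^k,z^*)\lesssim2^{-k}LR^2,\qquad\|F(z^k)\|\lesssim2^{-k/2}\sqrt n\,LR.$$

*If $F=\nabla f$, then also $f(z^k)-\min f\lesssim2^{-k}LR^2$.*

*Proof.* The first estimate is contained in (4.3). The last follows from it by convexity.

Let $\|u\|=R$. Averaging (2.7) over $y\sim N(z^{k+1},M_k)$, with $x=z^*$ and $h=u$, gives

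$$\|u\|^2_{S_{M_k}(z^{k+1})}\lesssim\Phi_{M_k}(z^{k+1})+D(z^*+u,z^*)\lesssim LR^2 .$$

Since $A_0=c_0LI$, it follows from (3.2) that $\|A_k\|\lesssim c_kL$. By (4.3),

$$\|F(z^k)\|^2\le\|A_k\|\,\|F(z^k)\|^2_{M_k}\lesssim Ln^2/c_k=2^{-k}nL^2R^2. \qquad ∎$$

It remains to count Newton steps. The increments of the inner iteration may be long, but the next proof shows that they change slowly, so extrapolation predicts them well.

LEMMA 4.3. *Each pass of Procedure 3.2 ends after $O(\beta^{-1})$ calls of Procedure 3.3, and these calls make $O(\beta^{-1}\log(2n))$ Newton steps in total. The constants depend only on $d$.*

*Proof.* Write $G=G_\lambda$. The initial point satisfies $\|G_{\lambda/2}(x^0)\|\le\sqrt n$, so (4.2) gives $\|x^0\|\lesssim\sqrt n$. Since $G(x^0)=2G_{\lambda/2}(x^0)-x^0$, we have $\|G(x^0)\|\le\gamma\sqrt n$ with $\gamma$ depending only on $d$.

Put $p^0=-\beta G(x^0)$ and $e^0=0$. For $j\ge0$ put $p^{j+1}=x^{j+1}-x^j$ and $e^{j+1}=H_j(x^{j+1})$. Then $\beta G(x^j)=e^j-p^j$ and $\|e^j\|\le\eta$ for all $j$. Let $D_j=D_G(x^{j+1},x^j)$, and note that $D_j\ge\|p^{j+1}\|^2$. We have

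$$2\beta D_j=\|p^j\|^2-\|p^{j+1}\|^2-\|p^{j+1}-p^j\|^2+2\langle e^{j+1}-e^j,p^{j+1}\rangle .$$

The last term is at most $4\eta\|p^{j+1}\|\le\beta D_j+4\eta^2/\beta$. Therefore

$$\|p^{j+1}\|^2+\|p^{j+1}-p^j\|^2+\beta D_j\le\|p^j\|^2+\beta^3n/16. \tag{4.5}$$

The left-hand side is at least $(1+\beta)\|p^{j+1}\|^2$, whence

$$\|p^j\|^2\le\beta^2n\Big(\gamma^2(1+\beta)^{-j}+\frac1{16}\Big). \tag{4.6}$$

When the bracket is at most $1/4$, we have $\|G(x^j)\|\le(\|p^j\|+\eta)/\beta\le\sqrt n$. So the pass makes $N\lesssim\beta^{-1}$ calls. Summing (4.5) gives

$$\sum_{j<N}\big(\|p^{j+1}-p^j\|^2+\beta D_j\big)\lesssim\beta^2n. \tag{4.7}$$

Let $\tilde x^j=2x^j-x^{j-1}$, and let $\bar x^j$ be the zero of $H_j$. Strong monotonicity gives $\|x^{j+1}-\bar x^j\|\le\eta$ and $D_{H_j}(x^{j+1},\bar x^j)\le\eta^2$. The maps $G$ and $H_j$ are monotone polynomials of degree at most $d$, so the results of section 2 apply to them. By (2.4),

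$$D_{H_j}(\tilde x^j,\bar x^j)\lesssim\|\tilde x^j-x^{j+1}\|^2+\beta D_G(\tilde x^j,x^{j+1})+\eta^2 .$$

For $j=0$, the right-hand side is $O(\beta^2n)$ by (4.5). For $j\ge1$ we have $\tilde x^j=x^j+p^j$. Then (2.4), followed by (2.2) with $t=-1$, gives

$$D_G(\tilde x^j,x^{j+1})\lesssim D_G(x^j+p^j,x^j)+D_j\lesssim D_{j-1}+D_j .$$

Using (4.7) and (3.3), we conclude that

$$\mu^2\sum_{j<N}D_{H_j}(\tilde x^j,\bar x^j)\lesssim\mu^2\beta^2n\lesssim\beta^{-1}. \tag{4.8}$$

Finally, (4.6) gives $\|\bar x^j\|\le\|x^0\|+\sum_{i=1}^N\|p^i\|+\eta\lesssim\sqrt n$. By (4.3), $\lambda\|S_{\hat F}(0)\|\le c_k\varepsilon_{M_k}(z^k)\lesssim n$. Integrating (2.9) from $0$ to $\bar x^j$ therefore gives $\log\|S_{H_j}(\bar x^j)\|\lesssim\sqrt n$. So the second term in Proposition 3.5 is $O(\log(2n))$ in each of the $N$ calls. Together with (4.8), this proves the lemma. ∎

We can now state the main result.

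THEOREM 4.4. *Let $F$ be a monotone polynomial map on $\mathbb R^n$ of degree at most $d$ that satisfies (1.2), and let $0<\tau\le LR$. Then Algorithm 3.1, implemented by Procedures 3.2 and 3.3, finds $z^k$ with $\|F(z^k)\|\le\tau$ after at most*

$$C_d\,n^{1/3}\log^2(2n)\,\log(2nLR/\tau)$$

*Newton steps, where $C_d$ depends only on $d$. For $d=3$, the factor $n^{1/3}$ can be replaced by $n^{1/4}$. If $F$ is given by its coefficients, the number of arithmetic operations and root extractions is $O(n^{d+1})$ times this bound.*

*Proof.* By (4.3), $c_k\|\hat F(0)\|=c_k\|F_{M_k}(z^k)\|_{M_k}\lesssim n$. So Procedure 3.2 makes $O(\log(2n))$ passes. By Lemma 4.3, it returns a point satisfying (3.1) after $O(\beta^{-1}\log^2(2n))$ Newton steps. By Theorem 4.2, $O(\log(2nLR/\tau))$ outer iterations suffice.

The map $F$ has $O(n^{d+1})$ coefficients. Those of $F_M$ are obtained from

$$F_M=\sum_{0\le j\le d/2}\frac{\Delta_M^jF}{2^jj!},\qquad\Delta_M=\sum_{a,b}M_{ab}\,\partial_a\partial_b .$$

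Since $\Delta_M$ sends a monomial to at most $d^2$ monomials, this takes $O(n^{d+1})$ operations. So does evaluating $F_M$ and $\nabla F_M$ at a point. The linear algebra in each step takes $O(n^3)$ operations. ∎

For a dense input, each Newton step thus costs a constant multiple of one evaluation of $F$.

## 5. Degenerate systems of equations.

Theorem 4.4 assumes that a solution exists, and it controls only the residual. We now show how to test solvability, bound $R$, and estimate the distance to a solution. We then compare the method with those of [16].

### 5.1. Solvability and an error bound.

Let $Q=\mathbb E\,S(y)$ with $y\sim N(0,I)$, and let $J=\nabla F(0)$. Let $\Pi$ be the orthogonal projector onto $\ker Q$, and put $P=I-\Pi$. We denote the pseudoinverse by $^\dagger$.

THEOREM 5.1. *Let $F$ be a monotone polynomial map on $\mathbb R^n$ of degree at most $d$, and let $Z=F^{-1}(0)$.*

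1. *The set $Z$ is nonempty if and only if the linear system $\Pi(F(0)+Jz)=0$ is solvable. In that case $Z$ is a translate of $W=\ker Q\cap\ker J$.*
2. *If $Z\ne\emptyset$, there is $\kappa$ such that $\operatorname{dist}(z,Z)\le\kappa\|F(z)\|^{1/d}$ whenever $\|F(z)\|\le1$.*
3. *If, in addition, $F$ has rational coefficients of total bit length $\ell\ge n$, then $\operatorname{dist}(0,Z)$ and $\kappa$ can be bounded by $2^{\pi(\ell)}$, where $\pi$ is a polynomial depending only on $d$.*

*Proof.* If $h\in\ker Q$, then $\|h\|_{S(y)}=0$ for all $y$, and Lemma 2.1 applies to $h$. Hence

$$F(z)=F(Pz)+J\Pi z,\qquad\Pi F(z)=\Pi(F(0)+Jz). \tag{5.1}$$

In particular, solvability of the linear system is necessary.

Put $\Gamma(x)=1+\mathbb E\,D(x,y)$ with $y\sim N(0,I)$. Averaging (2.7) gives

$$\|h\|_Q^2\lesssim t^{-2}\Gamma(x)+t^{d-1}D(x+h,x).$$

Take $t=\max\{1,(\Gamma(x)/D(x+h,x))^{1/(d+1)}\}$, or let $t\to\infty$ if $D(x+h,x)=0$. We obtain

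$$\min\{\|Ph\|^2,\|Ph\|^{d+1}\}\le\alpha(x)D(x+h,x),\qquad\alpha(x)=\big(C\,\Gamma(x)/\sigma\big)^{(d+1)/2}. \tag{5.2}$$

Here $\sigma\in(0,1]$ is a lower bound for the positive eigenvalues of $Q$, and $C\ge1$ depends only on $d$.

Let $\tilde z$ solve the linear system, so that $\Pi F(\tilde z)=0$. For $\nu>0$, let $z_\nu=\tilde z+h$ solve the strongly monotone equation $F(z)+\nu(z-\tilde z)=0$. Then

$$D(z_\nu,\tilde z)+\nu\|h\|^2=-\langle F(\tilde z),Ph\rangle .$$

By (5.2), $\|Ph\|\le b:=\max\{1,\alpha(\tilde z)\|F(\tilde z)\|\}$. Consequently $\|F(z_\nu)\|^2=\nu^2\|h\|^2\le\nu b\|F(\tilde z)\|$.

Let $w$ be a limit point of $Pz_\nu$ as $\nu\to0$. By (5.1), $F(w)$ lies in the range of $J\Pi$. So

$$z^*=w-(J\Pi)^\dagger F(w),\qquad\text{where }\|w\|\le\|\tilde z\|+b, \tag{5.3}$$

is a zero of $F$. By (5.2), every zero $z$ has $Pz=Pz^*$. Then (5.1) gives $Z=z^*+W$, and item 1 is proved.

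Let $\varphi=\|F(z)\|\le1$. Below, $\kappa_i\ge1$ denote constants independent of $z$. By (5.1), $\Pi F(z)=\Pi J(z-z^*)$. Hence $x=z^*+(\Pi J)^\dagger\Pi F(z)$ satisfies $\Pi F(x)=\Pi F(z)$ and $\|x-z^*\|\le\kappa_1\varphi$. On the ball of radius $\kappa_1$ about $z^*$, the map $F$ is Lipschitz and $\alpha$ is bounded. Thus

$$D(z,x)=\langle F(z)-F(x),P(z-x)\rangle\le\kappa_2\,\varphi\,\|P(z-x)\|,$$

and (5.2) gives $\|P(z-z^*)\|\le\kappa_3\varphi^{1/d}$. By (5.1),

$$\|J\Pi(z-z^*)\|=\|F(z)-F(Pz)+F(Pz^*)\|\le\kappa_4\varphi^{1/d}.$$

Item 2 follows, because

$$\operatorname{dist}(z,Z)\le\|P(z-z^*)\|+\|(J\Pi)^\dagger\|\,\|J\Pi(z-z^*)\|.$$

For rational $F$, the matrices $Q,J,\Pi$, the two pseudoinverses, and a solution $\tilde z$ are computed by rational linear algebra and have bit length polynomial in $\ell$. Standard root bounds for the characteristic polynomial of $Q$ allow $\log(1/\sigma)$ to be polynomial in $\ell$ as well. On a ball of radius $r$ about the origin, $\|F\|$, $\|\nabla F\|$, and $\Gamma$ are at most $2^{\operatorname{poly}(\ell)}(1+r)^{d+1}$. The bound on $\|z^*\|$ given by (5.3), and the constants $\kappa_i$, are built from these quantities by a fixed number of sums, products, and powers with exponents depending only on $d$. This proves item 3. ∎

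For odd $d$, the map $F(z)=z^d$ shows that the exponent $1/d$ cannot be increased. For rational data, item 1 decides solvability in polynomial time, and item 3 shows that $\log R$ and $\log L$ can be taken polynomial in $\ell$ when $z^0=0$.

COROLLARY 5.2. *In the setting of Theorem 4.4, let $\bar z$ be the zero of $F$ nearest to $z^0$. Then $\|z^k-\bar z\|\le\kappa\|F(z^k)\|^{1/d}$ whenever $\|F(z^k)\|\le1$. In particular, $z^k\to\bar z$ R-linearly, with factor at most $2^{-1/(2d)}$ per outer iteration.*

*Proof.* By Theorems 4.2 and 5.1, it suffices to show that $z^{k+1}-z^k\perp W$ for all $k$. Let $w\in W$. The affine function $\langle F(\cdot),w\rangle$ has gradient $J^\top w=-Jw=0$ and vanishes at $\bar z$, so it is zero. Also $S(\cdot)w=0$, so $A_kw$ is a positive multiple of $w$.

In Procedure 3.2, put $\hat w=B^{-1}w$. Then $\langle\hat F(\cdot),\hat w\rangle=0$, and

$$\langle H_j(x),\hat w\rangle=(1+\beta)\langle x,\hat w\rangle-\langle x^j,\hat w\rangle .$$

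By induction, every point and every Newton step is orthogonal to $\hat w$. Since $\langle x,\hat w\rangle=\langle Bx,A_kw\rangle$, the claim follows. ∎

### 5.2. Comparison with fixed and sparse metrics.

The two proximal Newton methods of [16, section 5] have the form

$$y^k=z^k-c_k\big(A_k+c_k\nabla F(z^k)\big)^{-1}F(z^k),\qquad z^{k+1}=z^k-a_kA_k^{-1}F(y^k), \tag{5.4}$$

with scalars $a_k,c_k>0$. In one of them $A_k=I$. In the other, the off-diagonal part of $A_k$ is built from that of $\nabla F(z^k)$. We test them on a chain function of the kind used for lower bounds in [14]:

$$f(z)=\frac14\sum_{i=1}^{n-1}(z_i-z_{i+1})^4+\frac14z_n^4-z_1,\qquad F=\nabla f,\qquad z^0=0.$$

PROPOSITION 5.3. *Suppose that each $A_k$ in (5.4) is positive definite, and that its off-diagonal entries vanish wherever those of $\nabla F(z^k)$ do. Then, for any $a_k,c_k>0$, we have $\|F(z^k)\|\ge n^{-1/2}$ for all $k<n/2$. On the same system, Algorithm 3.1, implemented as in Theorem 4.4, finds a point with $\|F(z)\|<n^{-1/2}$ in $O(n^{1/4}\log^3(2n))$ Newton steps.*

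*Proof.* Let $X_j$ be the span of the first $\min\{j,n\}$ coordinate vectors. If $z\in X_j$, then $F(z)\in X_{j+1}$, and $\nabla F(z)$ vanishes outside its leading block of order $j+1$. So $z^k\in X_j$ implies $y^k\in X_{j+1}$ and $z^{k+1}\in X_{j+2}$. Thus the last coordinate of $z^k$ is zero for $k<n/2$. The first claim follows from $\sum_iF_i(z)=z_n^3-1$.

The point with coordinates $z_i^*=n-i+1$ is a zero of $F$. Hence (1.2) holds with $R=n^{3/2}$ and $L=O(n^3)$, and Theorem 4.4 with $d=3$ gives the second claim. ∎
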